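\documentclass[10pt,conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\half}{\tfrac12}
\DeclareMathOperator{\cost}{cost}
\DeclareMathOperator{\sgn}{sgn}

\title{Connectivity Preserving Minimum Edge Cut\\
for Two Pairs in Planar Graphs: A Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A link cutting attack may have to separate two groups of nodes while
leaving each group connected. For two groups of two nodes, finding the
cheapest such cut is the 2-node versus 2-node \emph{Connectivity
Preserving Minimum Edge Cut (CPMEC)} problem. Duan, Jafarian, Al-Shaer
and Xu stated that it can be solved in polynomial time in undirected
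planar graphs. We give a short, self-contained proof of this theorem.
The algorithm is deterministic and accepts nonnegative edge weights
written in binary. We encode a cut by heights that are reflected across
four rays, one for each terminal, so that both connectivity requirements
follow from one parity count. Optimal heights are found by rounding the
solution of a linear program, with ties broken by shortest paths.
\end{abstract}

\section{Introduction}

Link flooding attacks such as Crossfire~\cite{cross} disable a set of
links in order to isolate a target. An ordinary minimum cut is a poor
model of such an attack when some connections must survive it. This leads
to the \emph{Connectivity Preserving Minimum Cut (CPMC)}
problem~\cite{DX,DJAX}, whose edge version is called CPMEC. In the 2-node
versus 2-node case, partner nodes $s_1,s_2$ must be cut off from partner
nodes $t_1,t_2$, and each node must still reach its partner. This case
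contains the network diversion problem~\cite{CWN}, in which edges are
deleted to force all traffic between two nodes through a given link.

For undirected planar graphs, Duan and Xu~\cite{DX} solved the 3-node
case, and Bez\'akov\'a and Langley~\cite{BL} solved the case of one node
against any number of partners. The central theorem of Duan, Jafarian,
Al-Shaer and Xu~\cite{DJAX} says that the 2-node versus 2-node case is
also polynomial. Their argument grows a cut step by step and calls the
3-node algorithm at each step. Bentert et al.~\cite{BDFGK} report that
missing details kept them from verifying the resulting claim about
network diversion. They gave an algebraic algorithm for any fixed number
of terminals, but it is randomized and is for unweighted graphs. A
deterministic $O(n\log n)$ algorithm that allows weights is known for the
special case of planar network diversion~\cite{BDFS}. The full theorem
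can also be derived from the recent minimum-sum disjoint paths algorithm
of Zhao and Xiao~\cite{ZX}, by guessing up to four edges of the cut and
joining them in the dual graph. The analysis of that algorithm needs tree
decompositions, a grid extraction and the vital linkage theorem.

We prove the full theorem, deterministically and with binary weights,
from planar duality, linear programming and shortest paths. The proof has
two steps. (1)~After four small integers are guessed, the problem becomes
one of choosing integer variables to minimize a sum of convex terms in
$x_u\pm x_v$, on a plane graph with at most four odd faces. (2)~Such a
problem is solved by rounding a real optimum to nearest integers, and the
best way to break ties is given by shortest paths. We use no algorithm
for the 3-node case, for disjoint paths or for matchings.

Step~(1) is the main contribution. Guessing a topological type and then
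computing potentials follows Schrijver~\cite{Sch}, and the reflections
come from the classical picture of a sphere with four marked points as a
quotient of the torus~\cite{FM}. We claim no priority for step~(2).
Fiorini, Kober and McFarland~\cite{FKM} recently gave polynomial
algorithms for independent set, and for related integer programs on
signed graphs, in embedded graphs with few odd faces. We need a small
planar result of that kind with convex costs, and we prove it in full.
The rounding is a form of persistency~\cite{NT,KN}. The use of reduced
costs and of signed sums around faces follows Conforti et
al.~\cite{CFHJW}, and has roots in Gomory's group relaxation~\cite{Gom}
and Hadlock's planar maximum cut algorithm~\cite{Had}.

Section~\ref{sec:planar} turns cuts into heights.
Section~\ref{sec:signed} solves the resulting integer problem, and
Section~\ref{sec:alg} assembles the algorithm. Section~\ref{sec:fw} lists
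some remaining questions.

\section{CPMC in Planar Graphs}
\label{sec:planar}

\begin{definition}[2-node versus 2-node CPMEC]
We are given an undirected graph $G=(V,E)$, nonnegative integer edge
weights $w_e$ in binary, and distinct terminals $s_1,s_2,t_1,t_2$. A set
$K\subseteq E$ is a \emph{valid cut} if one component of $G-K$ contains
$s_1,s_2$ and another contains $t_1,t_2$. The task is to find a valid cut
of minimum weight $w(K)$, or to report that none exists.
\end{definition}

\begin{theorem}
\label{thm:main}
In undirected planar graphs, 2-node versus 2-node CPMEC has a
deterministic polynomial time algorithm.
\end{theorem}

If the terminals are not all in one component, then either the empty cut
is valid or no cut is. So we assume that $G$ is connected, and we delete
its loops. Let $G^*$ be the planar dual, whose nodes are the faces of
$G$. We use the standard duality of cuts and cycles~\cite[Sec.~4.6]{Die}
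in the following form. \emph{If deleting $K$ disconnects two nodes of
$G$, then the duals of some edges of $K$ form a cycle of $G^*$ that has
these nodes on opposite sides.}

Draw $G$ and $G^*$ together. Each edge $e$ crosses its dual $e^*$ at a
point $o_e$, which splits the two into four \emph{half-edges}. Subdivide
each half-edge once, compute a straight-line drawing of this simple plane
graph on a polynomial grid~\cite{FPP}, and shear it slightly. The result
has $N=8|E|$ segments, and distinct segment ends have distinct abscissae.
From each terminal $\tau$ draw the open vertical ray $R_\tau$ going up.
The rays are disjoint and contain no segment end.

A \emph{labeling} gives each terminal $\tau$ an integer $a_\tau$, with
\[
a_{s_1}\equiv a_{s_2}\not\equiv a_{t_1}\equiv a_{t_2}\pmod 2 .
\]
To \emph{carry} a number $\xi$ along a curve, replace it by $2a_\tau-\xi$
whenever the curve crosses a ray $R_\tau$. If the curve crosses the rays
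of $\tau_1,\dots,\tau_k$ in this order, the result is
\begin{equation}
\label{eq:carry}
(-1)^k\xi+2\,(a_{\tau_k}-a_{\tau_{k-1}}+\dots\pm a_{\tau_1}).
\end{equation}
Carrying preserves distances between numbers and the parity of integers.
It is undone by going back along the curve.

By a \emph{half-integer} we mean an element of $\Z+\half$. A \emph{height
function} $h$ for a labeling assigns an integer to each node of $G$ and a
half-integer to each node of $G^*$, with $h(\tau)=a_\tau$ at the
terminals. For an end $p$ of $e$ or of $e^*$, let $h_e(p)$ be the result
of carrying $h(p)$ along the half-edge from $p$ to $o_e$. If $e^*$ is a
loop, its two ends are treated separately. Put $M=w(E)+1$ and
\begin{align*}
\cost(h)={}&\sum_{e=uv\in E} w_e\,|h_e(u)-h_e(v)|\\
&+M\sum_{e,u,F}\max\bigl\{0,\ |h_e(u)-h_e(F)|-\half\bigr\}.
\end{align*}
The second sum runs over all $e\in E$, both ends $u$ of $e$, and both
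ends $F$ of $e^*$. The cut defined by $h$ is
\[
K(h)=\{e=uv\in E:\ h_e(u)\ne h_e(v)\}.
\]

\begin{lemma}
\label{lem:sound}
If $\cost(h)<M$, then $K(h)$ is a valid cut of weight at most $\cost(h)$.
\end{lemma}

\begin{proof}
Each $e\in K(h)$ contributes at least $w_e$ to the cost. The two ends of
any other edge have heights of the same parity, so $K(h)$ separates
$s_1,s_2$ from $t_1,t_2$. It remains to show that partners stay
connected.

The terms of the second sum are nonnegative integers, so they all vanish.
Let $e=uv\in K(h)$ and $e^*=FF'$. Both $h_e(F)$ and $h_e(F')$ are within
$\half$ of the two different integers $h_e(u)$ and $h_e(v)$, so both
equal their mean. Hence carrying $h(F)$ along $e^*$ gives $h(F')$.

Now let $C$ be any cycle formed by duals of edges of $K(h)$. Carrying the
height $\xi$ of one of its nodes around $C$ returns $\xi$. If the number
$k$ in~\eqref{eq:carry} were odd, the half-integer $\xi$ would equal the
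alternating sum of labels, which is an integer. So $k$ is even and the
alternating sum is zero. It follows that $C$ crosses the two rays with
odd labels an even number of times in total, and likewise the two rays
with even labels. But $C$ crosses $R_\tau$ an odd number of times exactly
when it encloses $\tau$. Thus $C$ separates no terminal from its partner,
and by duality neither does $K(h)$.
\end{proof}

\begin{lemma}
\label{lem:complete}
For every valid cut $K$ there are a labeling with all $|a_\tau|\le N$ and
a height function $h$ with $\cost(h)\le w(K)$.
\end{lemma}

\begin{proof}
The duals of some edges of $K$ form a cycle $C$ that separates $s_1$ from
$t_1$. Partners are connected in $G-K$, so $C$ encloses one pair and not
the other. It therefore crosses the rays a positive even number of times.
Split $C$ into arcs at these crossings, and direct the arcs alternately
forward and backward along $C$. At each crossing, the two arcs both point
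toward the ray or both point away from it.

For a point $p$ off $C$ and off the rays, let $H(p)$ be the number of
times the arcs pass directly below $p$ going right, minus the number of
times they do so going left. A point directly above the end of an arc
lies on a ray, so $H$ is locally constant. (Above a bend of $C$, use the
common value at nearby points.) It changes by $\pm1$ across $C$, it is
odd exactly inside $C$, and $|H|\le N$. So $a_\tau=H(\tau)$ is a labeling
in the required range.

Compare two points just left and just right of a point of
$R_\tau\setminus C$. The passages of $C$ below $\tau$ count equally for
both. Those above $\tau$ count with opposite signs, by the choice of
directions. The two values of $H$ therefore add up to $2a_\tau$. In other
words, $H$ changes across $R_\tau$ exactly as a carried number does. On
the arcs themselves, define $H$ as the mean of its values on the two
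sides of $C$. This is a half-integer, and by averaging it obeys the same
rule at the rays. So carrying reproduces $H$ along any curve that stays
off $C$ or stays on $C$.

Let $h=H$ at the nodes of $G$ and of $C$, and let $h=H+\half$ at the
other nodes of $G^*$. Consider an edge $e=uv$ and an end $F$ of $e^*$.
\begin{itemize}
\item If $e^*$ is on $C$, then $h_e(F)=H(o_e)$, while $h_e(u)$ and
$h_e(v)$ are the two numbers $H(o_e)\pm\half$.
\item Otherwise $h_e(u)=h_e(v)=H(o_e)$. Whether or not $F$ is on $C$, the
height $h(F)$ differs by $\half$ from the value of $H$ on the half-edge
just after it leaves $F$. So $h_e(F)=H(o_e)\pm\half$.
\end{itemize}
Thus the second sum in $\cost(h)$ vanishes, and the first is the weight
of $C$, which is at most $w(K)$.
\end{proof}

\section{Signed Potential Problem}
\label{sec:signed}

We will find a cheapest height function by solving the following problem.

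\begin{definition}[Signed potential problem]
We are given a loopless plane multigraph $\Gamma$. Each edge $e$ has
ordered ends $u,v$, a sign $\sigma_e=\pm1$, and a convex piecewise linear
function $f_e:\R\to\R_{\ge0}$ with integer breakpoints, given by its
rational pieces. Write $(Ax)_e=x_u-\sigma_ex_v$. The task is to minimize
\[
\Phi(x)=\sum_e f_e\bigl((Ax)_e\bigr)
\]
over $x\in\Z^{V(\Gamma)}$, where some coordinates of $x$ may be fixed to
given integers.
\end{definition}

A face is \emph{odd} if its boundary has an odd number of negative edges,
and \emph{even} otherwise. An edge with the face on both sides counts
twice. When the deletion of an edge merges two faces, their parities add.
So a subgraph has no more odd faces than $\Gamma$.

\begin{theorem}
\label{thm:signed}
If $\Gamma$ has at most four odd faces, the signed potential problem can
be solved in deterministic polynomial time.
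\end{theorem}

The theorem follows from the next two lemmas. Both use one observation.
For a vector $z$ of half-integers, let $\hat z_v=\half\sgn z_v$. Then
\begin{equation}
\label{eq:sign}
(A\hat z)_e\in\{0,\ \sgn (Az)_e\}.
\end{equation}
Indeed, $(A\hat z)_e$ is zero unless $z_u$ and $-\sigma_ez_v$ have the
same sign, and in that case it is the sign of their sum.

First minimize $\Phi$ over real vectors with the same fixed coordinates.
This is a feasible and bounded linear program. Let $x^*$ be an optimum
and $y^*=Ax^*$. An optimal dual solution gives subgradients $\lambda_e$
of $f_e$ at $y^*_e$ such that $\sum_e\lambda_e(Ad)_e=0$ for every $d$
that vanishes on the fixed coordinates. Define the reduced costs
\[
g_e(\eta)=f_e(y^*_e+\eta)-f_e(y^*_e)-\lambda_e\eta .
\]
Each $g_e$ is convex and nonnegative with $g_e(0)=0$, and for every such
$d$,
\begin{equation}
\label{eq:reduced}
\Phi(x^*+d)=\Phi(x^*)+\sum_e g_e\bigl((Ad)_e\bigr).
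\end{equation}
Let $U$ be the set of nodes at which $x^*$ is a half-integer. For
$z\in\R^U$ let $\Psi(z)=\sum_e g_e((Az)_e)$, summed over the edges of the
induced subgraph $\Gamma[U]$ only.

\begin{lemma}
\label{lem:round}
Let $z$ minimize $\Psi$ over $\{\pm\half\}^U$. Put $x_v=x^*_v+z_v$ for
$v\in U$, and round every other coordinate of $x^*$ to the nearest
integer. Then $x$ is an optimal integer solution.
\end{lemma}

\begin{proof}
If $e$ has an end outside $U$, then $(Ax)_e$ is an integer at distance
less than $1$ from $y^*_e$. Either the two are equal, or $y^*_e$ lies
strictly between $(Ax)_e$ and an adjacent integer. In the second case
$f_e$ is linear, with slope $\lambda_e$, between these two integers. In
both cases $e$ contributes zero to~\eqref{eq:reduced}. Hence
$\Phi(x)=\Phi(x^*)+\Psi(z)$.

Let $x'$ be any integer solution, and let $d$ be the restriction of
$x'-x^*$ to $U$. Its entries are half-integers, so $(Ad)_e$ is an integer
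for each edge of $\Gamma[U]$. By~\eqref{eq:sign}, $(A\hat d)_e$ lies
between $0$ and $(Ad)_e$. Convexity gives
$\Psi(d)\ge\Psi(\hat d)\ge\Psi(z)$. By~\eqref{eq:reduced},
$\Phi(x')\ge\Phi(x^*)+\Psi(d)\ge\Phi(x)$.
\end{proof}

\begin{lemma}
\label{lem:ties}
If $\Gamma$ has at most four odd faces, then $\Psi$ can be minimized over
$\{\pm\half\}^U$ in polynomial time.
\end{lemma}

\begin{proof}
The components of $\Gamma[U]$ can be treated separately. So assume that
$\Gamma[U]$ is connected and has $m\ge1$ edges. Faces now mean its faces,
of which at most four are odd. Fix a spanning tree $T$ with root $r$.

\emph{Face equations.} Let $y=Az$. Each step of a walk
$v_0,e_1,v_1,\dots,e_l,v_l$ gives an equation
$z_{v_{j-1}}-\sigma_{e_j}z_{v_j}=\pm y_{e_j}$. Multiplying it by
$\sigma_{e_1}\cdots\sigma_{e_{j-1}}$ and summing over $j$, we get
\begin{equation}
\label{eq:walk}
\sum_{j=1}^{l}\pm y_{e_j}=z_{v_0}-\sigma_{e_1}\cdots\sigma_{e_l}\,z_{v_l},
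\end{equation}
with signs that depend only on the walk. For an even face, use its
boundary walk. For an odd face, go from $r$ along $T$ to its boundary,
once around it, and back; this takes at most $4m$ steps. The left sides
of~\eqref{eq:walk} define a matrix $B$ with a row for each face and a
column $B_e$ for each edge. If $\chi$ is the indicator vector of the odd
faces, then
\begin{equation}
\label{eq:face}
BAz=2z_r\,\chi .
\end{equation}

Conversely, every integer vector $y$ with $By=\pm\chi$ equals $Az$ for
some vector $z$ of half-integers. To see this, set $z_r=\pm\half$ with
the same sign, and extend $z$ along $T$ so that $d=y-Az$ vanishes on $T$.
By~\eqref{eq:face}, $Bd=0$. The duals of the edges outside $T$ form a
tree. So if $d\neq0$, the duals of the edges with $d_e\ne0$ form a forest
with a leaf. At that face $Bd$ has exactly one nonzero term, a
contradiction.

\emph{A shortest path.} For an integer vector $p$ indexed by the faces,
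let $\|p\|$ be the sum of $|p_F|$ over the even faces only. The boundary
walks use each edge twice in total, so $\|B_e\|\le2$. Call $p$ a
\emph{state} if $\|p\|\le2$ and $|p_F|\le4m$ for each odd face $F$. There
are $O(m^2\cdot m^4)$ states. For each edge $e$ and each
$\varepsilon=\pm1$, put an arc of length $g_e(\varepsilon)\ge0$ from $p$
to $p+\varepsilon B_e$ whenever both are states. We compute a shortest
path from $0$ to $\{\chi,-\chi\}$.

Every $z\in\{\pm\half\}^U$ gives such a path of length $\Psi(z)$. Indeed,
$y=Az$ has entries $0,\pm1$, and by~\eqref{eq:face} the vectors $y_eB_e$
with $y_e\ne0$ add up to $\pm\chi$. Add them one at a time. If the
current sum $p$ has $\|p\|=0$, take any unused vector. Otherwise
$p_F\ne0$ for some even face $F$. The total is zero at $F$, so some
unused vector has the opposite sign there, and we take that one. The new
value of $\|p\|$ is then at most $2+2-2$. The entries at odd faces are
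bounded by the lengths of their walks, so every partial sum is a state.

Conversely, take a path from $0$ to $\pm\chi$, and let $y_e$ be the sum
of the signs $\varepsilon$ of its arcs that belong to $e$. Then
$By=\pm\chi$, so we can compute half-integers $z$ with $Az=y$.
By~\eqref{eq:sign}, whenever $(A\hat z)_e\ne0$ the path has an arc
belonging to $e$ with $\varepsilon=(A\hat z)_e$. So $\Psi(\hat z)$ is at
most the length of the path. For a shortest path, $\hat z$ therefore
minimizes $\Psi$.
\end{proof}

\section{Exact Algorithm of Planar CPMEC}
\label{sec:alg}

\noindent\fbox{\parbox{0.95\columnwidth}{%
\textbf{Algorithm 1:} 2-node versus 2-node planar CPMEC
\begin{enumerate}
\item Draw $G$, $G^*$ and the four rays.
\item For each labeling with all $|a_\tau|\le N$, find a height function
of minimum cost by Theorem~\ref{thm:signed}.
\item Let $h$ be the cheapest function found. If $\cost(h)<M$, return
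$K(h)$. Otherwise report that no valid cut exists.
\end{enumerate}}}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Every valid cut has weight less than $M$. So Lemmas~\ref{lem:sound}
and~\ref{lem:complete} show that Algorithm~1 is correct. There are
$O(N^4)$ labelings to try, and it remains to check that
Theorem~\ref{thm:signed} applies to each of them.

Form $\Gamma$ from $G$ by adding the nodes of $G^*$ and, for each edge
$e$, four \emph{spokes} that join the ends of $e$ to the ends of $e^*$.
Draw each spoke close beside its two half-edges, so that it crosses the
same rays as they do. The four spokes use the four angles at $o_e$, so
$\Gamma$ is a plane graph. Make an edge of $\Gamma$ negative if it
crosses the rays an odd number of times.

Take as integer variables $x_v=h(v)$ on $G$ and $x_F=h(F)-\half$ on
$G^*$, with the terminals fixed. Each term of $\cost(h)$ belongs to one
edge $pq$ of $\Gamma$. Put $\eta=x_p-\sigma_{pq}x_q$.
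By~\eqref{eq:carry}, the term is $w_e|\eta-b|$ with $b$ an integer, or
$M\max\{0,|\eta-b|-\half\}$ with $b$ a half-integer. Both functions are
nonnegative and convex, with integer breakpoints.

Finally, consider a face of $\Gamma$ in which no ray begins. If it is
bounded, each ray leaves it as often as it enters. If it is the outer
face, each of the four rays enters it once more than it leaves. Either
way the rays cross its boundary an even number of times, so the face is
even. Thus $\Gamma$ has at most four odd faces.
\end{proof}

The network diversion problem has as input a weighted graph, nodes $s,t$
and an edge $b=uv$. It asks for a cheapest set $K\subseteq E\setminus\{b\}$
such that $s$ and $t$ are connected in $G-K$ but not in $G-K-b$. The
3-node CPMEC problem asks for a cheapest cut that separates $s_1,s_2$
from one node $t$ and keeps $s_1,s_2$ connected. We recover the known
results for both.

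\begin{corollary}
In undirected planar graphs with nonnegative weights, network diversion
and 3-node CPMEC have deterministic polynomial time algorithms.
\end{corollary}

\begin{proof}
Theorem~\ref{thm:main} extends to terminals that coincide: replace each
terminal by a new pendant node attached to it. No valid cut contains one
of the new edges. The 3-node problem is then the case $t_1=t_2$. For
network diversion, solve CPMEC in $G-b$ for the pairs $(s,u),(t,v)$ and
for the pairs $(s,v),(t,u)$, and take the better answer.
\end{proof}

\section{Future Work}
\label{sec:fw}

\begin{itemize}
\item Algorithm~1 was chosen for its short proof, and its exponent is
large. Can two arbitrary pairs be handled in time close to the
$O(n\log n)$ known for planar network diversion~\cite{BDFS}?
\item Lemma~\ref{lem:sound} shows that a dual cycle in the cut encloses
an even number of terminals of each group. This gives connectivity
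because the groups are pairs. Larger groups would need a different
encoding.
\item Both steps use the planar dual. Does a similar argument work on
other surfaces?
\end{itemize}

\end{document}
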